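\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\KL}{\mathcal{KL}}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Lip}{Lip}

\title{\bf A Separation Principle for Event--Triggered Control\\ of Lipschitz Systems with Randomized Sensor Filters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks whether an observer fed by event--triggered sensors can converge along every trajectory of a nonlinear plant, when the sensors know neither the model, nor the input, nor each other's measurements. For globally Lipschitz, uniformly detectable plants we prove that it can, under every sensor policy with bounded inter--event times, however large the bound. In place of a sample, each sensor sends the state and the pole of a first--order filter, whose pole is redrawn at random after each event and kept private until it is sent. The error bound holds almost surely, and it yields a separation principle for Lipschitz state feedbacks with a suitable ISS Lyapunov function. Under exponential detectability, $O(\log t)$ transmissions up to time $t$ suffice for exponential convergence. Under stronger detectability and regularity assumptions and a dwell time, a finite--memory observer is robust to disturbances in any prescribed moment. On a third--order plant we show that no sensor improves on the order $\log t$. On the same plant, a uniform exponential bound requires order $t$ transmitted numbers from deterministic sensors with locally continuous messages and, on generic outputs, from clocked sensors that send samples.
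\end{abstract}

\section{Introduction}

A control loop closed over a network pays for every message. Event--triggered policies reduce this cost by letting each node decide, from its own signal, when to transmit. If the state is measured, a relative threshold on the sampling error preserves stability~\cite{Tabuada}. Output feedback was treated in~\cite{Donkers} for linear plants, and in~\cite{Abdelrahim}, \cite{Etienne}, \cite{Dolk} for nonlinear ones. In these works the triggering parameters are constrained by a stability condition on the whole loop.

Etienne, Di Gennaro and Barbot~\cite{Etienne} study an observer--based controller whose sensors neither talk to each other nor hear from the controller. They point out that triggering destroys the separation principle, understood as convergence of the observer regardless of the plant trajectory, and they close by asking whether it can be recovered. They also report a factor of about one hundred between their certified triggering parameters and those that work in simulation. The available results give partial answers. Sampled--data observers converge along every trajectory when sampling is fast enough~\cite{Karafyllis}. The event--triggered estimators of~\cite{Scheres} run local observers at the sensors, and the moving horizon estimator of~\cite{Krauss} assumes that the input is known on the plant side. With sensors that see only their own output, \cite{Petri} obtains practical convergence, and argues in its Remark~3 that asymptotic convergence would call for a copy of the observer at each node.

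Our objective is to answer the question of~\cite{Etienne} under the information constraints of that paper. We change one thing, the content of the packets: a sensor sends its output through a first--order filter with a fresh random pole. The results are the following.
\begin{itemize}
\item For a globally Lipschitz plant, uniform detectability is necessary and sufficient for separation under \emph{every} sensor policy with bounded inter--event times. The bound is arbitrary, the trajectory may be unbounded, and the error estimate holds almost surely, provided that no pole is used before it is sent. With an ISS state feedback the loop is globally asymptotically stable. Only the actuator parameters must be small, and their bound involves neither the sensors nor the observer. Under exponential detectability, $O(\log t)$ transmissions suffice (Theorem~\ref{th:main}).
\item If the plant is exponentially incrementally output--to--state stable, the output derivative is Lipschitz in the state, and the sensors also have a dwell time, then a moving horizon observer tolerates disturbances with a linear gain in any prescribed moment (Theorem~\ref{th:robust}).
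\item There is a plant satisfying all these hypotheses on which every sensor needs order $\log t$ events. On it, exponential separation costs order $t$ transmitted numbers, as with periodic sampling, for deterministic sensors with locally continuous messages and, generically, for clocked sensors that send samples (Theorem~\ref{th:lower}).
\end{itemize}

Several ingredients have a history. For linear plants, a filter at the sensor can summarize the past in a packet of fixed size without knowledge of the input~\cite{Gupta}. First--order filters with generic poles underlie the nonlinear Luenberger observers of~\cite{Andrieu}, \cite{Bernard}, which use continuous measurements. Recovering a state from generic measurements by counting dimensions goes back to~\cite{Aeyels}, \cite{Sauer}, \cite{Sontag}, and the count $n+1$ for almost sure recovery appears in~\cite{Alberti}, \cite{Baranski}. Here we need a form of this argument in which the input and the event times react to earlier packets, and the plant is only detectable. The use of the Borsuk--Ulam theorem against continuous encoders follows~\cite{DeVore}.

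Section~II describes the nodes and defines the separation property. Section~III contains the hypotheses and the positive results. Section~IV applies them to linear systems, Lipschitz systems and a flexible--link robot. Section~V proves the lower bounds, and Section~VI concludes.

\medskip
\noindent{\sl Notation:} $|\cdot|$ is the Euclidean norm, and $B_R$ is the closed ball of radius $R$ about the origin of $\R^n$. For $0<\epsilon\le R$, the ball $B_R$ contains an $\epsilon$--net with at most $(3R/\epsilon)^n$ points. The classes $\mathcal K_\infty$ and $\KL$ are as in~\cite{Khalil}, and $\alpha^k$ is the $k$--fold composition of $\alpha$. For a random vector, $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. The Banach space of real Lipschitz functions on $[0,t]$ is $\Lip[0,t]$, and $\sat$ is the projection of $\R$ onto $[-1,1]$.

\section{Problem formulation and definitions}

\subsection{Problem Statement and Triggering Policies}

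The plant is
\begin{equation}\label{plant}
\dot x=f(x,u),\qquad y=h(x),\qquad x(0)=x_0\in\R^n ,
\end{equation}
with measurable, locally bounded inputs. The output is split among $r$ sensor nodes, $y_j=h_j(x)$, and the input among $q$ actuator nodes. The components $y_j$ and $u_i$ may be vectors. The observer knows the model, the applied input, an initial guess $\hat x_0$, and the packets received with their arrival times. Its estimate is $\hat x$. We put $z=x-\hat x$ and $z_0=x_0-\hat x_0$, where $x_0,\hat x_0$ are deterministic.

A sensor policy generates event times $0=t^j_0<t^j_1<\cdots$ tending to infinity. The intervals $[t^j_l,t^j_{l+1}]$ are the \emph{windows} of sensor $j$. We denote by $\ell(t)$ the longest silence up to time $t$, that is, the largest length of an open subinterval of $[0,t]$ in which some sensor has no event. The policy is arbitrary, but the example to keep in mind is
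\begin{equation}\label{sensor}
t^j_{l+1}=\min\Big\{t\ge t^j_l+\tau_j\ \Big|\ |y_j(t)-y_j(t^j_l)|\ge\kappa_j|y_j(t)|\ \text{ or }\ t-t^j_l\ge T+\mu t^j_l\Big\},
\end{equation}
with $\kappa_j>0$, $0<\tau_j\le T$ and $\mu\ge0$. This is the relative threshold rule of~\cite{Etienne} with a time--out, and it gives $\ell(t)\le T+\mu t$. If $\mu>0$, each time--out multiplies $t^j_l+T/\mu$ by $1+\mu$. Hence at most
\begin{equation}\label{count}
\ln(1+\mu t/T)\,/\ln(1+\mu)
\end{equation}
events of a sensor in $(0,t]$ are time--outs.

At the start of each window the sensor draws a number $a$ uniformly from $[0,1]$, independently of everything else. We call $a$ the \emph{pole}. The sensor runs the filter
\begin{equation}\label{filter}
\dot\eta=-a\eta+y_j,\qquad \eta(t^j_l)=0,
\end{equation}
and at the end of the window it sends $(a,\eta)$. A packet is thus one number longer than a sample. We number the packets of all sensors $k=1,2,\dots$ in order of arrival, breaking ties by the sensor index. Packet $k$ comes from sensor $j_k$, has window $I_k=[s_k,t_k]$, and contains $(a_k,\eta_k)$.

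When the loop is closed with a state feedback $\gamma=(\gamma_1,\dots,\gamma_q)$, the actuators operate as in~\cite{Etienne}. The input $u_i$ equals $\gamma_i(\hat x(\sigma^i_l))$ on $[\sigma^i_l,\sigma^i_{l+1})$, where $\sigma^i_0=0$ and
\begin{equation}\label{actuator}
\sigma^i_{l+1}=\inf\Big\{t\ge\sigma^i_l+\tau_u\ \Big|\ |\gamma_i(\hat x(t))-\gamma_i(\hat x(\sigma^i_l))|\ge\kappa_u|\gamma_i(\hat x(t))|\Big\},
\end{equation}
with $\kappa_u,\tau_u>0$.

\subsection{Definitions}

\begin{definition}[Admissible run]\label{def:adm}
A run of the system is admissible if there are $\sigma$--fields $\G_1\subset\G_2\subset\cdots$ with the following properties. The index $j_k$, the window $I_k$, the packets $1,\dots,k-1$, and the input and any disturbance on $[0,t_k)$ are $\G_k$--measurable. The pole $a_k$ is uniform on $[0,1]$ and independent of $\G_k$.
\end{definition}

A run is admissible whenever the triggers, the controller and the disturbances are causal measurable rules that use no pole and no filter state before it is sent. Indeed, an unsent pole has then affected only its own filter, so it may be regarded as drawn at the moment of transmission. This covers all open--loop inputs and all the closed loops considered below.

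\begin{definition}[Separation property]\label{def:sep}
Sensors and an observer have the separation property if there is $\beta_o\in\KL$ such that, for all $x_0,\hat x_0$ and every admissible run, whatever its input, almost surely
\[
|z(t)|\le\beta_o(|z_0|,t),\qquad\forall\,t\ge0 .
\]
The property is exponential if $\beta_o(s,t)=M_ose^{-\lambda_ot}$ with $M_o\ge1$, $\lambda_o>0$.
\end{definition}

The exceptional null set may depend on the run. The function $\beta_o$ may not.

\section{Main results}

\subsection{Hypotheses on the Plant and on the State Feedback}

For two solutions $x,x'$ of~\eqref{plant} with the same input, write $d=x'-x$ and $\Delta y=h(x')-h(x)$. Each result below uses some of the following assumptions.

\begin{enumerate}
\item[$(A_1)$] $f$ is continuous, and $f(\cdot,u)$ and $h$ are $L$--Lipschitz for all $u$.

\item[$(A_2)$] There is $\beta\in\KL$ such that $\Delta y=0$ on $[0,t]$ implies $|d(t)|\le\beta(|d(0)|,t)$, for every input. We say that $(A_2)$ is exponential if $\beta(s,t)=Mse^{-\lambda t}$ with $M\ge1$, $\lambda>0$.

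\item[$(A_3)$] $|f(0,u)|\le L|u|$, the feedback $\gamma$ is $L$--Lipschitz, and $\gamma(0)=0$. There are $b,c>0$, $\alpha_1,\alpha_2\in\mathcal K_\infty$ and a locally Lipschitz function $V$, of class $C^1$ off the origin, such that for all $x\ne0$ and all $e$
\[
\alpha_1(|x|)\le V(x)\le\alpha_2(|x|),\qquad \frac{\partial V}{\partial x}f(x,\gamma(x)+e)\le-c|x|+b|e| .
\]

\item[$(A_4)$] $h$ is $C^1$, and $x\mapsto\frac{\partial h}{\partial x}f(x,u)$ is $L$--Lipschitz for all $u$. There are $M\ge1$, $\lambda>0$ such that, for every input,
\[
|d(t)|\le Me^{-\lambda t}|d(0)|+M\max_{[0,t]}|\Delta y| .
\]
\end{enumerate}

\begin{remark}
$(A_2)$ is uniform detectability. It holds as soon as some observer with continuous measurements has a $\KL$ error bound, and it asks for no robustness to sampling errors. $(A_3)$ is the ISS hypothesis on the controller made in~\cite{Etienne}, restricted to state feedback. $(A_4)$ is used only for disturbances. Its inequality is an exponential form of incremental output--to--state stability~\cite{SontagWang}, and it implies that $(A_2)$ is exponential.
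\end{remark}

Under $(A_1)$, Gronwall's lemma gives
\begin{equation}\label{gronwall}
e^{-L|t-s|}|d(s)|\le|d(t)|\le e^{L|t-s|}|d(s)| .
\end{equation}

\subsection{The Separation Principle}

Let $\varphi(s,\xi)$ be the solution of~\eqref{plant} that starts from $\xi$ under the applied input. The observer can evaluate
\begin{equation}\label{Phi}
\Phi_k(\xi,a)=\int_{I_k}e^{-a(t_k-s)}h_{j_k}(\varphi(s,\xi))\,ds ,
\end{equation}
and it receives $\eta_k=\Phi_k(x_0,a_k)$. The set of initial states that explain the packets is
\[
\Xi(t)=\{\xi\in\R^n\mid\Phi_k(\xi,a_k)=\eta_k\ \text{whenever}\ t_k\le t\}.
\]
It is closed and contains $x_0$. Let $\xi(t)$ be its point nearest to $\hat x_0$. Ties are broken lexicographically, which makes the choice measurable. The estimate is
\begin{equation}\label{observer}
\hat x(t)=\varphi(t,\xi(t)).
\end{equation}
Between packets, $\dot{\hat x}=f(\hat x,u)$. Moreover $|\xi(t)-\hat x_0|\le|z_0|$, so that $|\xi(t)-x_0|\le2|z_0|$.

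Call packet $k$ a \emph{false match} for $\xi$ if $\Phi_k(\xi,a_k)=\eta_k$ although $h_{j_k}(\varphi(\cdot,\xi))$ and $y_{j_k}$ differ somewhere on $I_k$. The first lemma bounds the number of false matches over the whole infinite horizon.

\begin{lemma}\label{lem:false}
Under $(A_1)$, in every admissible run, almost surely no $\xi\in\R^n$ has more than $n$ false matches.
\end{lemma}

\begin{proof}
Put $F_k(\xi,a)=\Phi_k(\xi,a)-\Phi_k(x_0,a)$. This function is entire in $a$, and its derivatives at $a=0$ are the moments about $t_k$ of the output difference on $I_k$. By the Weierstrass approximation theorem, it vanishes identically only if that difference does. At a false match, therefore, some component of $F_k(\xi,\cdot)$ has a zero of finite order at $a_k$. Some $a$--derivative $G$ of this component, possibly of order zero, then satisfies $G(\xi,a_k)=0\ne\partial_aG(\xi,a_k)$.

Fix indices $k_0<\dots<k_n$. For each $k_l$ fix a component and an order of differentiation, which define a function $G_l$. Fix also integers $R,Q\ge1$. Let $\Omega_l\in\G_{k_l}$ be the event that $G_l$ and $\partial_aG_l$ are $Q$--Lipschitz on $B_R\times[0,1]$. For given $R$, it occurs for all large $Q$. There are countably many choices. It is thus enough to prove that the following event is null: all the $\Omega_l$ occur, and some $\xi\in B_R$ satisfies
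\begin{equation}\label{badevent}
G_l(\xi,a_{k_l})=0,\qquad|\partial_aG_l(\xi,a_{k_l})|\ge1/Q,\qquad l=0,\dots,n .
\end{equation}

Take $\epsilon\le1/(2Q^2)$ and a deterministic $\epsilon$--net of $B_R$. For a net point $\xi'$, let $E_l(\xi')$ be the event that $\Omega_l$ occurs and $a_{k_l}$ belongs to
\[
Z_l=\big\{a\in[0,1]\ \big|\ |G_l(\xi',a)|\le Q\epsilon,\ \ |\partial_aG_l(\xi',a)|\ge1/(2Q)\big\}.
\]
If~\eqref{badevent} holds and all the $\Omega_l$ occur, then $E_0(\xi'),\dots,E_n(\xi')$ occur for the net point nearest to $\xi$.

Divide $[0,1]$ into $4Q^2$ equal intervals. On $\Omega_l$, we have $|\partial_aG_l(\xi',\cdot)|\ge1/(4Q)$ throughout any interval that meets $Z_l$. So $G_l(\xi',\cdot)$ is monotone there, and the part of $Z_l$ in that interval has measure at most $8Q^2\epsilon$. The set $Z_l$ is determined by $\G_{k_l}$, hence
\[
\mathbb P\big(E_l(\xi')\mid\G_{k_l}\big)\le32Q^4\epsilon .
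\]
The events $E_0(\xi'),\dots,E_{l-1}(\xi')$ belong to $\G_{k_l}$. Conditioning successively and summing over the net bounds the probability in question by $(3R/\epsilon)^n(32Q^4\epsilon)^{n+1}$. This tends to zero with $\epsilon$.
\end{proof}

The proof uses Lipschitz continuity only on bounded sets, and it does not need the windows to be distinct. This has a consequence of independent interest.

\begin{corollary}\label{cor:lossless}
Let $f,h$ be locally Lipschitz and let~\eqref{plant} be forward complete. Suppose that each sensor runs $n+1$ filters~\eqref{filter} with independent poles and sends them all at each event. Then in every admissible run, almost surely, for all $t$ and $j$, every $\xi\in\Xi(t)$ reproduces $y_j$ exactly on all the windows of sensor $j$ completed by time $t$.
\end{corollary}

\begin{proof}
Count the $n+1$ filters as consecutive packets with a common window. A discrepancy on that window would give $n+1$ false matches.
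\end{proof}

With such packets, event triggering only delays the continuous output and loses none of it. From now on each sensor has a single filter.

\begin{lemma}\label{lem:error}
Let $(A_1),(A_2)$ hold, and consider the observer~\eqref{observer}. For each $T>0$ there is $\beta_o\in\KL$, depending only on $n,L,\beta,T$, such that in every admissible run, almost surely, $|z(t)|\le\beta_o(|z_0|,t)$ for all $t$ with $\ell(t)\le T$. If $(A_2)$ is exponential, then almost surely
\begin{equation}\label{expbound}
|z(t)|\le2M^{n+1}\,e^{(n+1)(L+\lambda)\ell(t)}\,e^{-\lambda t}\,|z_0|,\qquad\forall\,t\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
We work on the almost sure event of Lemma~\ref{lem:false}. Fix $t$, and let $d(s)=\varphi(s,\xi(t))-x(s)$. Then $|d(0)|\le2|z_0|$ and $|d(t)|=|z(t)|$. Let $D$ be the union of $[t-\ell(t),t]$ and of the windows of the false matches of $\xi(t)$ received by time $t$. It has at most $n+1$ components, contains $t$, and has length $|D|\le(n+1)\ell(t)$.

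The completed windows of each sensor cover $[0,t-\ell(t))$, and $\xi(t)$ matches all their packets. Hence $\Delta y=0$ on $[0,t]\setminus D$, a set with at most $n+1$ components. We apply $(A_2)$ on the closures of these components and~\eqref{gronwall} on $D$. In the exponential case this gives
\[
|d(t)|\le M^{n+1}e^{-\lambda(t-|D|)}e^{L|D|}|d(0)|,
\]
and~\eqref{expbound} follows.

In the general case we may enlarge $\beta$ so that $\beta(s,0)\ge s$. Let $\alpha(s)=e^{(n+1)LT}\beta(s,0)$. The interval $[0,t]$ consists of at most $n+1$ pieces, each made of a possibly empty interval where $\Delta y=0$, followed by a component of $D$. Across one piece, $|d|$ passes from a value $s$ to at most $\alpha(s)$. If $t>(n+1)T$, one of the intervals where $\Delta y=0$ has length at least $t/(n+1)-T$. So we can take
\[
\beta_o(s,t)=\alpha^{n+1}\Big(\beta\big(\alpha^n(2s),\max\{0,\tfrac t{n+1}-T\}\big)\Big).\qedhere
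\]
\end{proof}

We turn to the actuators. Put $c_1=1+L+3qL^2$, and choose their parameters so that
\begin{equation}\label{actcond}
\kappa_u+2c_1\tau_u\le\min\Big\{1,\frac c{4bqL}\Big\}.
\end{equation}
This condition involves neither the sensor policy nor the observer. For later use, the next lemma allows a disturbance.

\begin{lemma}\label{lem:act}
Let $(A_1),(A_3)$ and~\eqref{actcond} hold. Let $\hat x$ be any right--continuous, locally bounded signal, let $u$ be given by~\eqref{actuator}, and let $\dot x=f(x,u)+w$ with $|w|\le\delta$. Then $e=u-\gamma(x)$ satisfies
\[
b|e(t)|\le\frac c2|x(t)|+5bqL\,\zeta(t),\qquad\text{where}\quad\zeta(t)=\delta+\sup_{0\le s\le t}e^{-(t-s)/\tau_u}|z(s)| .
\]
\end{lemma}

\begin{proof}
Let $W(t)=\delta+\sup_{0\le s\le t}e^{-(t-s)/\tau_u}(|x(s)|+|z(s)|)$. Then $W(s)\le e^{(t-s)/\tau_u}W(t)$ for $s\le t$. At each time $t$, each actuator is in one of two situations:
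\begin{equation}\label{cases}
u_i(t)=\gamma_i(\hat x(s))\ \text{ with }\ 0\le t-s\le\tau_u,\qquad\text{or}\qquad|u_i(t)-\gamma_i(\hat x(t))|\le\kappa_u|\gamma_i(\hat x(t))| .
\end{equation}
In both, $|u_i(t)|\le3LW(t)$. Therefore $|\dot x|\le c_1W$, and for $s\le t$
\begin{equation}\label{increment}
|x(t)-x(s)|\le c_1\tau_u\big(e^{(t-s)/\tau_u}-1\big)W(t).
\end{equation}
It follows that $W(t)\le\zeta(t)+|x(t)|+c_1\tau_uW(t)$. Since $c_1\tau_u\le1/2$, we get $W\le2(|x|+\zeta)$.

In the first situation of~\eqref{cases}, inequality~\eqref{increment} gives $|e_i|\le L(3\zeta+2c_1\tau_uW)$. In the second, $|e_i|\le L(\zeta+\kappa_uW)$. Summing over $i$,
\[
|e|\le qL\big[2(\kappa_u+2c_1\tau_u)(|x|+\zeta)+3\zeta\big],
\]
and~\eqref{actcond} gives the claim.
\end{proof}

\begin{theorem}\label{th:main}
Let $(A_1)$ hold, and let $T>0$ be arbitrary.
\begin{enumerate}
\item[(i)] Under $(A_2)$, the filters~\eqref{filter} and the observer~\eqref{observer} have the separation property for every sensor policy with $\ell(t)\le T$. If $(A_2)$ is exponential, they have the exponential separation property for every sensor policy with $\ell(t)\le T+\mu t$, at the rate
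\[
\lambda_o=\lambda-(n+1)(L+\lambda)\mu ,
\]
for any $\mu\ge0$ that makes this rate positive. The bounds are the same for all such policies.

\item[(ii)] In either case of (i), let $(A_3)$ hold, and close the loop by~\eqref{actuator} with~\eqref{actcond}. Then there is $\beta_c\in\KL$ such that, for all $x_0,\hat x_0$, almost surely
\[
|x(t)|+|z(t)|\le\beta_c(|x_0|+|z_0|,t),\qquad\forall\,t\ge0 .
\]
The bound is exponential if $(A_2)$ is exponential and $\alpha_1,\alpha_2$ are linear.

\item[(iii)] Conversely, if some observer has the separation property with sensors that use only their outputs and random draws, then $(A_2)$ holds.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) is Lemma~\ref{lem:error}.

For (ii), the closed--loop run is admissible, so (i) bounds $z$. With $\delta=0$, the function $\zeta$ of Lemma~\ref{lem:act} satisfies
\[
\zeta(t)\le\max\big\{e^{-t/(2\tau_u)}\beta_o(|z_0|,0),\ \beta_o(|z_0|,t/2)\big\},
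\]
which is a $\KL$ bound. By $(A_3)$ and Lemma~\ref{lem:act}, $\dot V\le-\frac c2|x|+5bqL\zeta$ almost everywhere. The usual ISS estimate~\cite[Sec.~4.9]{Khalil} provides $\beta_1\in\KL$ and $\alpha_3\in\mathcal K_\infty$ such that
\[
|x(t)|\le\beta_1(|x(s)|,t-s)+\alpha_3\big(\textstyle\sup_{[s,t]}\zeta\big),\qquad s\le t .
\]
Applying it on $[0,t/2]$ and then on $[t/2,t]$ yields $\beta_c$. In the exponential case, $\dot V\le-c'V+5bqL\zeta$ with $c'>0$, and $\zeta$ decays exponentially.

For (iii), let $x,x'$ have the same input, and the same output on $[0,t]$. Take $\hat x_0=x'(0)$ in both runs. The data received up to time $t$ have the same law in the two runs. In the run of $x'$ we have $z_0=0$, so $\hat x(t)=x'(t)$ almost surely. The same then holds in the run of $x$, and $|d(t)|\le\beta_o(|d(0)|,t)$.
\end{proof}

\begin{remark}\label{rem:log}
For the rule~\eqref{sensor}, the thresholds $\kappa_j$ and the dwell times $\tau_j$ are free, since $T$ is. With $\mu=0$ and exponential $(A_2)$, the error decays at the full rate $\lambda$, and long silences affect only the overshoot. With $\mu>0$ and time--outs alone, \eqref{count} shows that any rate below $\lambda$ is obtained with $O(\log t)$ sensor transmissions along every trajectory.
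\end{remark}

\subsection{Disturbances and Finite Memory}

The observer~\eqref{observer} stores the whole past and solves equations exactly. We now remove both features. The plant becomes $\dot x=f(x,u)+w$ with $|w(t)|\le\delta$, and each received $\eta_k$ differs from the noiseless filter state by at most $\delta$. This error may come from measurement noise or from quantization. The observer does not know the constant $\delta$.

We use a moving horizon observer (see~\cite{Schiller} for continuous measurements), with a horizon $H$ and a weight $\Lambda$. On $[iH,(i+1)H)$ the estimate follows $\dot{\hat x}=f(\hat x,u)$, with $\hat x(0)=\hat x_0$. In this subsection, $\varphi(s,\xi)$ is the undisturbed solution equal to $\xi$ at time $iH$, and $\Phi_k$ is defined from it by~\eqref{Phi}. At time $(i+1)H$ the observer finds the lexicographically first minimizer $\xi^*$ of the continuous, coercive cost
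\begin{equation}\label{mhe}
J(\xi)=|\xi-\hat x(iH)|+\Lambda\max_{k:\ I_k\subset[iH,(i+1)H]}|\eta_k-\Phi_k(\xi,a_k)| ,
\end{equation}
and it resets $\hat x((i+1)H)=\varphi((i+1)H,\xi^*)$.

\begin{lemma}\label{lem:small}
Let $0<\tau\le T$ and $0<g_0\le g_1$, and fix a dimension. There are $C,\theta>0$ with the following property. If $\tau\le\Theta\le T$, and $g$ is a $g_1$--Lipschitz vector function of that dimension on $[0,\Theta]$ with $g_0\le\max|g|\le g_1$, then for all $\epsilon>0$
\[
\operatorname{meas}\Big\{a\in[0,1]\ \Big|\ \Big|\int_0^\Theta e^{-a(\Theta-s)}g(s)\,ds\Big|\le\epsilon\Big\}\le C\epsilon^\theta .
\]
\end{lemma}

\begin{proof}
We use the classical sublevel estimate~\cite{Carbery}: if a smooth real function $G$ satisfies $|G^{(l)}|\ge c'>0$ on an interval, with $l\ge1$, then the subset where $|G|\le\epsilon$ has measure at most $C_l(\epsilon/c')^{1/l}$.

By the Arzel\`a--Ascoli theorem, the pairs $(\Theta,g(\Theta\,\cdot))$ form a compact subset $\mathcal C$ of $[\tau,T]\times C[0,1]$. For each pair, some component of the integral is a nonzero entire function of $a$. It tends to zero as $a\to+\infty$, so it is not constant. At each $a_0\in[0,1]$ it therefore has a nonzero derivative of some order $l\ge1$. By continuity, this derivative is bounded away from zero on the product of a neighbourhood of the pair and an interval around $a_0$. Finitely many such products cover $\mathcal C\times[0,1]$. Adding the sublevel estimates proves the claim for $\epsilon\le1$, with $1/\theta$ the largest order used. For $\epsilon>1$ it suffices to take $C\ge1$.
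\end{proof}

\begin{theorem}\label{th:robust}
Let $(A_1),(A_4)$ hold, and let $0<\tau\le T$ and $1\le p<\infty$ be arbitrary. There are $H,\Lambda,M',\lambda'>0$ such that the observer~\eqref{mhe} satisfies
\begin{equation}\label{iss}
\|z(t)\|_p\le M'\big(e^{-\lambda't}|z_0|+\delta\big),\qquad\forall\,t\ge0 ,
\end{equation}
for all $x_0,\hat x_0,\delta$ and every admissible run whose windows have lengths in $[\tau,T]$.

Suppose moreover that $(A_3)$ holds with $V$ globally Lipschitz and $\alpha_1$ linear, and that the loop is closed by~\eqref{actuator} with~\eqref{actcond}. Then $\|x(t)\|_p$ obeys a bound of the form~\eqref{iss}, with $|x_0|+|z_0|$ in place of $|z_0|$.
\end{theorem}

\begin{proof}
Consider one horizon, and shift time so that it is $[0,H]$. For $\xi\in\R^n$ let
\[
d_\xi(s)=\varphi(s,\xi)-\varphi(s,x(0)),\qquad F_k(\xi)=\Phi_k(\xi,a_k)-\Phi_k(x(0),a_k),
\]
and let $\Delta y$ be the output difference of these two undisturbed solutions.

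\smallskip\noindent\emph{Step 1: choice of $H$.} Fix $S>T$ with $Me^{-\lambda S}\le1/4$, and put $c_0=e^{-LS}/(4rM)$. Call a window $I_k\subset[0,H]$ \emph{informative} for $\xi$ if $|\Delta y_{j_k}(s)|>c_0|d_\xi(s)|$ for some $s\in I_k$. On such a window, by~\eqref{gronwall} and $(A_4)$, the function $g=\Delta y_{j_k}(s_k+\cdot)/|d_\xi(s_k)|$ satisfies the hypotheses of Lemma~\ref{lem:small} with $g_0=c_0e^{-LT}$ and $g_1=1+Le^{LT}$. Take $C,\theta$ valid for all $r$ sensors. They do not depend on $H$. Choose an integer $N>n/\theta$, then an integer $\nu$ such that
\[
2^{-\nu}(2e^{LS})^{2N}\le1/16 ,
\]
and set $H=\nu S$.

Suppose that $\xi$ has fewer than $N$ informative windows. Divide $[0,H]$ into $\nu$ blocks of length $S$. Set aside the first block, the last one, and those that meet an informative window. A window meets at most two blocks, so at most $2N$ blocks are set aside. Across each of them, $|d_\xi|$ grows by a factor at most $e^{LS}$. Every window that meets one of the other blocks lies in $[0,H]$ and is not informative, so $|\Delta y|\le rc_0|d_\xi|$ on that block. By $(A_4)$ and~\eqref{gronwall}, $|d_\xi|$ is multiplied across it by at most $1/4+Mrc_0e^{LS}=1/2$. We conclude that
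\begin{equation}\label{dichotomy}
|d_\xi(H)|>|d_\xi(0)|/16\quad\Longrightarrow\quad\xi\text{ has at least }N\text{ informative windows.}
\end{equation}

\smallskip\noindent\emph{Step 2: location of the minimizer.} On $[0,H]$ we have $|x(s)-\varphi(s,x(0))|\le He^{LH}\delta$. Hence $|\eta_k-\Phi_k(x(0),a_k)|\le c_2\delta$, where $c_2=1+TLHe^{LH}$. Put $\rho=2|z(0)|+2\Lambda c_2\delta$. From $J(\xi^*)\le J(x(0))\le\rho/2$ we obtain
\begin{equation}\label{location}
|\xi^*-x(0)|\le\rho,\qquad|F_k(\xi^*)|\le\rho/\Lambda\quad\text{for all }I_k\subset[0,H].
\end{equation}

\smallskip\noindent\emph{Step 3: choice of $\Lambda$.} Let $k^*$ be the first index with $t_k>0$. It is a stopping time for $(\G_k)$, and $x(0)$ and $\rho$ are $\G_{k^*}$--measurable. For each $l\ge0$, the pole $a_{k^*+l}$ is uniform and independent of $\G_{k^*+l}$, because $\{k^*+l=k\}\in\G_k$. At most $n_H=r(1+H/\tau)$ packets arrive in $(0,H]$.

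Let $E$ be the event $|d_{\xi^*}(H)|>\rho/8$. By~\eqref{location} it can occur only if $\rho>0$. Let $\Lambda\ge16e^{LH}$. Translating and scaling a fixed net of $B_1$ gives a $\G_{k^*}$--measurable $(\rho/\Lambda)$--net of $x(0)+B_\rho$ with at most $(3\Lambda)^n$ points. On $E$, the net point $\xi'$ nearest to $\xi^*$ satisfies $|d_{\xi'}(H)|>\rho/16\ge|d_{\xi'}(0)|/16$. By~\eqref{dichotomy} it has at least $N$ informative windows. By~\eqref{gronwall} and~\eqref{location}, it also satisfies
\begin{equation}\label{netpoint}
|d_{\xi'}(0)|\ge e^{-LH}\rho/16,\qquad|F_k(\xi')|\le(1+TLe^{LH})\rho/\Lambda\quad\text{for all }I_k\subset[0,H].
\end{equation}

Now fix a net point that satisfies the first inequality in~\eqref{netpoint}, a $\G_{k^*}$--measurable condition. Then $|d_{\xi'}|\ge e^{-2LH}\rho/16$ on $[0,H]$. Let $k=k^*+l$. Whether $I_k$ is informative for $\xi'$, and the associated function $g$, are determined by $\G_k$. By Lemma~\ref{lem:small}, the probability given $\G_k$ that $I_k$ is informative and satisfies the second inequality in~\eqref{netpoint} is at most $c_3\Lambda^{-\theta}$, where
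\[
c_3=C\big(16e^{2LH}(1+TLe^{LH})\big)^\theta .
\]
Conditioning successively, and summing over the net points and the choices of $N$ packets, we get
\[
\mathbb P(E\mid\G_{k^*})\le(3\Lambda)^n\,\big(n_Hc_3\Lambda^{-\theta}\big)^N .
\]
Since $N\theta>n$, we can fix $\Lambda$ so large that this is at most $(8e^{LH})^{-p}$.

\smallskip\noindent\emph{Step 4: conclusion.} We have $|d_{\xi^*}(H)|\le\rho/8+e^{LH}\rho\,\mathbf 1_E$, and so $\|d_{\xi^*}(H)\|_p\le\|\rho\|_p/4$. Returning to the original time,
\[
\|z((i+1)H)\|_p\le\tfrac12\|z(iH)\|_p+\big(\tfrac12\Lambda c_2+He^{LH}\big)\delta .
\]
The supremum $Z_i$ of $|z|$ on $[iH,(i+1)H)$ is at most $e^{LH}(|z(iH)|+H\delta)$. Therefore $\|Z_i\|_p\le c_4(2^{-i}|z_0|+\delta)$ for a constant $c_4$, which proves~\eqref{iss}.

In closed loop, $(A_3)$, Lemma~\ref{lem:act} and the Lipschitz continuity of $V$ give $\dot V\le-c_5V+c_6\zeta$ with positive constants. Moreover,
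\[
\zeta(t)\le\delta+\sum_{i:\ iH\le t}e^{-(t-(i+1)H)/\tau_u}Z_i .
\]
By Minkowski's inequality, $\|\zeta(t)\|_p$ has a bound of the form~\eqref{iss}. Integrating the inequality for $V$ and using Minkowski's inequality again gives the bound on $\|x(t)\|_p$.
\end{proof}

\section{Examples of Systems Satisfying the Hypotheses}

\subsection{Linear Systems}

A stabilizable and detectable linear plant is the case $\phi=0$ of the next subsection. Here $\Phi_k$ is affine in $\xi$. The observer~\eqref{observer} reduces to an orthogonal projection, and the cost~\eqref{mhe} is convex.

\subsection{Nonlinear Lipschitz Systems}

As in~\cite{Etienne}, take $\dot x=Ax+Bu+\phi(x,u)$, $y=Cx$, and assume the following.
\begin{enumerate}
\item[$(H_1)$] $\phi$ is globally Lipschitz in $(x,u)$, and $\phi(0,0)=0$.
\item[$(H_2)$] There are a gain $K$ and a symmetric $P_c>0$ with $x^TP_c\big((A+BK)x+\phi(x,Kx)\big)\le-|x|^2$ for all $x$.
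\item[$(H_3)$] There are a gain $K_o$ and a symmetric $P_o>0$ with $d^TP_o\big((A-K_oC)d+\phi(x+d,u)-\phi(x,u)\big)\le-|d|^2$ for all $x,d,u$.
\end{enumerate}

\begin{lemma}\label{lem:lip}
$(H_1)$--$(H_3)$ imply $(A_1)$--$(A_4)$, with $(A_2)$ exponential, $V$ globally Lipschitz and $\alpha_1,\alpha_2$ linear.
\end{lemma}

\begin{proof}
The Lipschitz conditions follow from $(H_1)$ and the linearity of the output. The function $V=\sqrt{x^TP_cx}$ has a bounded gradient, so $(H_1),(H_2)$ give $(A_3)$ with $\gamma(x)=Kx$. The difference of two solutions obeys
\[
\dot d=(A-K_oC)d+\phi(x+d,u)-\phi(x,u)+K_o\Delta y .
\]
By $(H_3)$, $V_o=\sqrt{d^TP_od}$ satisfies $\dot V_o\le-\lambda V_o+b_o|\Delta y|$ for some $\lambda,b_o>0$. Integration gives $(A_4)$, hence $(A_2)$.
\end{proof}

\begin{corollary}
Under $(H_1)$--$(H_3)$, let the sensors use~\eqref{sensor}, \eqref{filter} with $\mu=0$ and any $\kappa_j>0$, $0<\tau_j\le T$. Let the actuators use~\eqref{actuator} with $\gamma(x)=Kx$ and~\eqref{actcond}. With the observer~\eqref{observer}, the closed loop satisfies a global exponential bound almost surely. With the observer~\eqref{mhe} and suitable $H,\Lambda$, it is exponentially ISS in any prescribed moment.
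\end{corollary}

\begin{proof}
All windows have lengths in $[\min_j\tau_j,T]$. Apply Lemma~\ref{lem:lip} and Theorems~\ref{th:main} and~\ref{th:robust}.
\end{proof}

\subsection{The Flexible--Link Robot}

The benchmark of~\cite{Etienne} has outputs $y_1=x_1$, $y_2=x_2$ and dynamics
\[
\begin{aligned}
\dot x_1&=x_2,&\qquad\dot x_2&=-48.6x_1-1.25x_2+48.6x_3+21.6u,\\
\dot x_3&=x_4,&\dot x_4&=19.5x_1-19.5x_3+3.3\sin x_3 .
\end{aligned}
\]
If two solutions with the same input share $x_1$ on an interval, differentiation shows that they share $x_2$, then $x_3$, then $x_4$. So for $\xi\ne x_0$, every matched packet of the first sensor is a false match. By Lemma~\ref{lem:false}, without disturbances the estimate~\eqref{observer} is almost surely exact from the fifth packet of that sensor onward, for any thresholds, dwell times and input. In the order $(x_3,x_4,x_1,x_2)$, the plant is a chain of integrators with lower triangular Lipschitz terms. Thus $(H_2)$ holds with a high--gain $K$~\cite{Tsinias}, and Theorem~\ref{th:main}(ii) applies.

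\section{Lower Bounds on the Communication}

With $\Gamma=e^6-1$, consider the plant with a single sensor
\begin{equation}\label{hard}
\begin{aligned}
\dot x_1&=-x_1+u_1,\\
\dot x_2&=-x_2+\sat(u_2)\sat(x_3),\\
\dot x_3&=-x_3+\Gamma\sat(u_3)\sat(x_2),\qquad y=x_1+x_2 .
\end{aligned}
\end{equation}
It satisfies $(A_1)$, and $(A_3)$ with $\gamma=0$, $V=|x|$. It also satisfies $(A_4)$ and $(A_2)$, because $d_1(t)=e^{-t}d_1(0)$, $|d_2|\le|\Delta y|+|d_1|$ and $|\dot d_3+d_3|\le\Gamma|d_2|$. Every Lipschitz signal $y^0$ is an output: take $x_2=x_3=0$, $x_1(0)=y^0(0)$ and $u_1=\dot y^0+y^0$.

In this section a sensor is any causal measurable rule that produces event times and packet contents from its output and a random seed. Its \emph{record} on $[0,t]$ is the list of these times and contents. An observer is any causal function of $\hat x_0$, the input and the record. The error bounds are required only for deterministic inputs, almost surely for each input and each $x_0,\hat x_0$.

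A deterministic sensor is \emph{regular} at $y^0\in\Lip[0,t]$ if, on a neighbourhood of $y^0$, its record on $[0,t]$ has a fixed format and is a continuous function with values in some $\R^m$. For instance, the rule~\eqref{sensor} with samples or with a fixed filter is regular wherever its events persist and move continuously under small perturbations. Then $m$ is twice the number of events. A sensor is \emph{clocked} if its events lie in a grid $\tau\N$, for some $\tau>0$, and each packet contains the current sample. Its decision rule may be random, discontinuous and of unlimited memory. We ask only that the probability of each set of event times be a Borel function of the output.

\begin{lemma}\label{lem:pair}
Let $t=3N$ with $N\in\N$, $N\ge1$, and let $\epsilon>0$ be small enough. There is an odd continuous map $v\mapsto\psi_v$ from $[-1,1]^N$ to $\Lip[0,t]$, proportional to $\epsilon$, with the following property. For every $y^0\in\Lip[0,t]$ and every $v$, the signals $y^0\pm\psi_v$ are the outputs of two solutions $x^\pm$ of~\eqref{hard} with the same input, such that
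\[
x^\pm(0)=(y^0(0),0,\pm\epsilon),\qquad|x^+(t)-x^-(t)|=2\epsilon\prod_{i=1}^Ne^{-3}(1+\Gamma|v_i|).
\]
\end{lemma}

\begin{proof}
Take $u_1=\dot y^0+y^0$, so that $x_1=y^0$. On the three unit intervals of $[3i-3,3i]$, give $(u_2,u_3)$ the successive values
\[
(v_i,0),\qquad(0,\sign v_i),\qquad\big(-v_i/(1+\Gamma|v_i|),\,0\big).
\]
While $|x_2|,|x_3|\le1$, the pair $(P,Q)=e^s(x_2(s),x_3(s))$ obeys $\dot P=u_2Q$, $\dot Q=\Gamma u_3P$. It therefore moves linearly in time through the points
\[
(0,Q)\to(v_iQ,Q)\to\big(v_iQ,(1+\Gamma|v_i|)Q\big)\to\big(0,(1+\Gamma|v_i|)Q\big).
\]
On $[3i-3,3i]$ we have $|x_2|,|x_3|\le e^6|x_3(3i-3)|$, so the saturations are inactive for small $\epsilon$. Let $\psi_v$ be the component $x_2$ of the solution with $(x_2,x_3)(0)=(0,\epsilon)$. The displayed path shows that $\psi_v$ is odd and continuous in $v$. Starting from $(0,-\epsilon)$ under the same input changes the signs of $x_2$ and $x_3$.
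\end{proof}

\begin{theorem}\label{th:lower}
Consider any sensor and any observer for the plant~\eqref{hard}.
\begin{enumerate}
\item[(i)] If they have the separation property, there is a bounded Lipschitz output for which the number $\mathcal N(t)$ of events up to time $t$ satisfies $\liminf_{t\to\infty}\mathcal N(t)/\log_2t\ge1/2$ almost surely.
\end{enumerate}
Suppose now that they guarantee $|z(t)|\le M_o|z_0|$ with $M_o\ge1$, as exponential separation does. Let $t=3N$, and put $m_*=(t-\ln M_o)/6$.
\begin{enumerate}
\item[(ii)] If the sensor is deterministic, its record contains at least $m_*$ real numbers at every $y^0\in\Lip[0,t]$ at which it is regular.
\item[(iii)] If the sensor is clocked, then for all outputs outside a meagre subset of $\Lip[0,t]$, it almost surely has at least $m_*$ events in $[0,t]$.
\end{enumerate}
\end{theorem}

\begin{proof}
We always apply Lemma~\ref{lem:pair} with $\hat x_0=(y^0(0),0,0)$, so that $|z_0|=\epsilon$ for both solutions. If their records coincide, so do their estimates, and one of the two errors is at least $|x^+(t)-x^-(t)|/2$.

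\smallskip
(i) Put $T_k=3\cdot2^k$ and $\epsilon=e^{-6}$. Use the construction of Lemma~\ref{lem:pair} on $[0,T_{k+1}]$, with $v_i=0$ for $i\le2^k$ and $v_i=1$ afterwards. Then $|x_3(3i)|\le\epsilon$ for all $i$, so the saturations are inactive, and the final distance is $2\epsilon$. The resulting signal $\psi_k$ is supported in $[T_k,T_{k+1}]$, with $|\psi_k|\le1$ and $|\dot\psi_k|\le2$. Extend it by zero. For signs $\chi_k=\pm1$, consider the output $\sum_k\chi_k\psi_k$.

For each $k$ and each choice of $\chi_0,\dots,\chi_{k-1}$, take $y^0=\sum_{i<k}\chi_i\psi_i$. This gives countably many pairs of runs, so for almost every seed the error bound holds in all of them. Fix such a seed, and let $k$ be so large that $\beta_o(\epsilon,T_{k+1})<\epsilon$. The two records agree on $[0,T_k]$ and must differ on $[0,T_{k+1}]$. Hence one of the two values of $\chi_k$, which we select as a function of the previous signs, causes an event in $(T_k,T_{k+1}]$.

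Now draw the signs independently and fairly. The events that $\chi_k$ takes the selected value are independent, with probability $1/2$ each. The strong law of large numbers gives the stated limit for almost every sign sequence. By Fubini's theorem, some sign sequence gives it for almost every seed.

\smallskip
(ii) Let the record have $m$ entries. We may assume $m<N$, since $N\ge m_*$. Choose $b_1,\dots,b_N\in\R^{m+1}$ such that any $m+1$ of them are linearly independent. For $\omega$ in the unit sphere $\mathbb S^m$, at most $m$ of the numbers $b_i^T\omega$ vanish. The $(m+1)$--th smallest of their moduli is thus positive and continuous in $\omega$, and it has a minimum $c'>0$. Define $v_i(\omega)=\sat(b_i^T\omega/c')$. The map $v$ is odd and continuous, and $|v_i(\omega)|=1$ for all but at most $m$ indices. Consequently
\begin{equation}\label{growth}
\prod_{i=1}^Ne^{-3}\big(1+\Gamma|v_i(\omega)|\big)\ge e^{t-6m},\qquad\forall\,\omega\in\mathbb S^m .
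\end{equation}
For small $\epsilon$, the record of $y^0+\psi_{v(\omega)}$ is a continuous map from $\mathbb S^m$ to $\R^m$. By the Borsuk--Ulam theorem~\cite{Matousek}, such a map takes the same value at two antipodal points. So $y^0\pm\psi_{v(\omega)}$ have the same record for some $\omega$. Then~\eqref{growth} gives $\epsilon e^{t-6m}\le M_o\epsilon$, that is, $m\ge m_*$.

\smallskip
(iii) Let $\pi$ be a set of $m<m_*$ grid points in $[0,t]$. Let $Y_\pi$ be the Borel set of outputs for which $\pi$ is the set of event times with positive probability. There are finitely many $\pi$, so it suffices to show that $Y_\pi$ is meagre. If it is not, then by the Baire property of Borel sets it is comeagre in some open ball~\cite[Sec.~8]{Kechris}.

Take $v(\omega)$ as in (ii). The restriction of $\psi_{v(\omega)}$ to $\pi$ is an odd continuous map from $\mathbb S^m$ to $\R^m$, so it vanishes at some $\omega$. Write $\psi=\psi_{v(\omega)}$. For small $\epsilon$, the sets $Y_\pi+\psi$ and $Y_\pi-\psi$ are comeagre in a common ball, and so they share a point $y^0$. Each of the outputs $y^0\pm\psi$ produces, with positive probability, the same record, namely the samples of $y^0$ on $\pi$. The estimate computed from this record must satisfy the error bound for both solutions. By~\eqref{growth}, $m\ge m_*$, a contradiction.
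\end{proof}

\begin{remark}
Both orders are attained. Remark~\ref{rem:log} matches (i). Periodic sampling with a small period $\tau$ matches (ii) and (iii). Indeed, a solution that reproduces all the samples satisfies $|\Delta y|\le L\tau e^{L\tau}|d|\le c_0|d|$, so $|d|$ is halved on each block, as in Step~1 of the proof of Theorem~\ref{th:robust}. Parts (ii) and (iii) concern the two stated classes only. They do not cover, for example, a deterministic sensor that interleaves the digits of many samples into one real number.
\end{remark}

\section{Conclusion}

The separation principle asked for in~\cite{Etienne} holds for globally Lipschitz, uniformly detectable plants under every sensor policy with bounded silences, once the sensors filter their outputs with private random poles. The sensor policy, the observer and the event--triggered state feedback can then be designed independently. For exponentially detectable plants, the worst--case cost of exponential separation is of order $\log t$ transmissions. For regular deterministic sensors and for clocked samplers it is of order $t$.

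Some limitations remain. The observers solve an optimization problem in $\R^n$ that is not convex in general. The overshoot bound in~\eqref{expbound} grows exponentially with the length of the silences, and the constants of Theorem~\ref{th:robust} come from a compactness argument. A natural next question is for which nonlinear plants a recursive observer with explicit gains can decode the same packets.

\end{document}
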